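\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assump}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\BSDE}{\mathrm{BSDE}}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{A Sharp Moment Condition for Epstein-Zin Utility Maximization on a Random Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

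\begin{document}
\maketitle

\begin{abstract}
We study consumption and investment up to a finite stopping time in an incomplete Brownian market, for an Epstein-Zin agent whose risk aversion $\gamma$ and elasticity of intertemporal substitution $\psi$ exceed one. Aurand and Huang obtain the optimal strategy from a bounded solution of a backward stochastic differential equation, under exponential moment conditions that involve the solution itself. For bounded coefficients with a uniformly positive myopic consumption rate, we replace these conditions by a single explicit one. It holds for every finite horizon when the discount rate exceeds $1-1/\psi$ times the maximal growth rate of wealth. With constant coefficients and a nonzero risk premium, this threshold is exact, and so is the order of the exponential moment required below it. We also solve the problem with no moment condition at all: if the myopic risk-adjusted return is bounded below, then on every finite horizon the \emph{minimal} solution of the equation gives the unique optimal strategy among all strategies with positive wealth.
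\end{abstract}

\section{Introduction}\label{sec:intro}

The recursive utilities of Epstein and Zin \cite{EZ} and Duffie and Epstein \cite{DE} let an agent's risk aversion $\gamma$ and elasticity of intertemporal substitution $\psi$ be chosen separately. Calibrations such as that of Bansal and Yaron \cite{BY} take $\gamma,\psi>1$, and this is the case treated here.

On a fixed horizon, the resulting consumption-investment problem is studied in \cite{SS,KSS,Xing,MX,MM}. Feng, Tian, and Zheng \cite{FTZ} and Hu, Liang, and Tang \cite{HLT} allow unbounded non-Markovian coefficients with suitable exponential moments. The infinite-horizon results of Herdegen, Hobson, and Jerome \cite{HHJ1,HHJ2}, Bayraktar and Lawless \cite{BL}, and Tai \cite{Tai} exclude $\gamma,\psi>1$. For this range, Shigeta \cite{Shigeta} constructs an infinite-horizon utility as a limit of finite-horizon ones.

The work closest to ours is Aurand and Huang \cite{AH}, where the horizon is a finite, possibly unbounded, stopping time $\tau$. Their main result, \cite[Theorem 3.1]{AH}, expresses the optimal strategy through a bounded solution $(D,Z)$ of a quadratic backward stochastic differential equation (BSDE). It is subject to three restrictions. The market is Markovian, with bounded interest rate $r$ and bounded market price of risk $\mu$. Competing strategies must satisfy several integrability conditions. Above all, \cite[Assumption 2]{AH} asks for two exponential moments that involve both $\tau$ and the unknown process $Z$.

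Our main result determines how much integrability of $\tau$ is needed. Let $\delta$ be the discount rate and $p=1-1/\psi$. Suppose that $r$ and $\mu$ are bounded and that the expression under the square root in
\begin{equation}\label{nu-intro}
\nu_t=\frac{\gamma-1}{\gamma}|\mu_t|-\sqrt{\frac{2(\gamma-1)}{\gamma}\Big(\frac{\delta}{p}-r_t-\frac{|\mu_t|^2}{2\gamma}\Big)}
\end{equation}
is uniformly positive. Then the BSDE has exactly one bounded solution. Theorem~\ref{thm:main} shows that this solution gives the unique optimal strategy, among all strategies with positive wealth, provided that
\begin{equation}\label{nov-intro}
\E\Big[\exp\Big(\frac12\int_0^\tau\big((\nu_t+\eta)^+\big)^2dt\Big)\Big]<\infty\quad\text{for some }\eta>0.
\end{equation}
This condition involves only the data. It holds for \emph{every} finite $\tau$ if $\delta>p\,\esssup(r+|\mu|^2/2)$, a threshold that does not depend on $\gamma$. It is also sharp. In every constant-coefficient market with $\nu\ge0$, there is a horizon that satisfies \eqref{nov-intro} with $\eta=0$ and on which the bounded solution gives a wrong value and a suboptimal strategy (Theorem~\ref{thm:sharp}).

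The problem can still be solved when \eqref{nov-intro} fails, but with a different solution of the BSDE. Theorem~\ref{thm:general} shows that the \emph{minimal} solution gives the unique optimal strategy for every finite $\tau$, in any Brownian market in which $r+|\mu|^2/(2\gamma)$ is bounded below. In particular $\mu$ may be unbounded, a case left open in \cite[Remark 3.3]{AH}.

Examples show the size of the gain. In the market of Remark~\ref{rem:numbers}, \cite{AH} requires $\E[e^{7.675\tau}]<\infty$, whereas the critical exponent is $0.02$. In the Heston example of \cite{AH}, no restriction on the exit region's width is needed. We also characterize, for general coefficients with $r+|\mu|^2/(2\gamma)$ bounded below, when the agent's certainty equivalent is bounded over all horizons (Theorem~\ref{thm:growth}).

The method is to treat both the utility of a consumption stream and the value of the problem as minimal solutions of BSDEs whose generators are coercive in $Z$. Every strategy then produces supersolutions of the value equation, and verification needs no uniform integrability. The moment condition enters only afterwards, to bound the minimal solution from below. Several ingredients are borrowed. The BSDE is that of \cite{Xing,AH}. Nutz \cite{Nutz} identified the value of a power utility problem with a minimal solution, and Drapeau, Heyne, and Kupper \cite{DHK} developed minimal supersolutions for convex generators. We localize as in Briand and Hu \cite{BH}. Existence between two barriers, without integrability, is the domination method of Bahlali \cite{Bahlali}. Extending the utility by monotone limits follows \cite{HHJ2}, and our uniqueness argument for bounded solutions follows Briand and Confortola \cite{BC}.

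Section~\ref{sec:EZ} defines the utility. Section~\ref{sec:CI} solves the consumption-investment problem. Section~\ref{sec:examples} establishes sharpness and discusses long horizons. The proofs are in the appendices.

\section{Epstein-Zin Preferences on a Random Horizon}\label{sec:EZ}

Let $B$ be a $d$-dimensional Brownian motion with augmented natural filtration $(\F_t)_{t\ge0}$, and write $\E_t=\E[\,\cdot\mid\F_t]$. Let $\T$ be the set of a.s.\ finite stopping times and fix $\tau\in\T$. Processes are considered on $[0,\tau]$, and martingale properties refer to processes stopped at $\tau$. For $i=1,2$, let $\cL^i$ be the set of progressively measurable processes $\phi$ with $\int_0^\tau|\phi_t|^idt<\infty$ a.s. The stochastic exponential is denoted by $\cE$.

We consider progressively measurable generators $h(t,y,z)$ for which there are constants $C,\eps>0$ and a process $0\le\beta\in\cL^2$ with the following properties.
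\begin{itemize}
\item[(H1)] $h(\cdot,0,0)\in\cL^1$, and for each $N\in\N$ there is $\ell^N\in\cL^1$ such that
\[
0\le h(t,y,z)-h(t,y',z)\le\ell^N_t(y'-y)\quad\text{for }-N\le y\le y'\le N.
\]
\item[(H2)] $|h(t,y,z)-h(t,y,z')|\le(\beta_t+C|z|+C|z'|)|z-z'|$.
\item[(H3)] $h(t,y,z)\ge h(t,y,0)+\frac\eps2|z|^2-\beta_t^2$.
\end{itemize}
Let $\xi$ be a real-valued $\F_\tau$-measurable random variable. A pair $(Y,Z)$, with $Y$ continuous and adapted and $Z\in\cL^2$, is a \emph{supersolution} of $\BSDE(h,\xi)$ if
\begin{equation}\label{super}
dY_t=-h(t,Y_t,Z_t)\,dt-dK_t+Z_t\cdot dB_t\quad\text{on }[0,\tau],\qquad Y_\tau\ge\xi,
\end{equation}
for a continuous adapted nondecreasing $K$ with $K_0=0$. It is a \emph{subsolution} if instead $K$ is nonincreasing and $Y_\tau\le\xi$, and a \emph{solution} if $K=0$ and $Y_\tau=\xi$. No moments are imposed. As $Y$ determines $Z$, we often name only $Y$, and we call a solution bounded if $Y$ is bounded.

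\begin{proposition}\label{prop:min}
Suppose that $h$ satisfies (H1)--(H3) and that $\BSDE(h,\xi)$ has a supersolution $\overline Y$.
\begin{itemize}
\item[(i)] There is a solution $Y$, called the minimal solution, such that $Y\le Y'$ for every supersolution $Y'$.
\item[(ii)] If a supersolution $Y'$ satisfies $Y'_0=Y_0$, then $Y'=Y$.
\item[(iii)] If $\xi_n\uparrow\xi$, then the minimal solutions of $\BSDE(h,\xi_n)$ increase to $Y$.
\item[(iv)] If $U\le\overline Y$ is a subsolution, then some solution lies between $U$ and $\overline Y$.
\end{itemize}
\end{proposition}

See Appendix~\ref{app:min} for the proof. From now on, fix $\delta>0$ and $\gamma,\psi>1$, and put
\[
p:=1-\frac1\psi\in(0,1),\qquad\theta:=\frac{1-\gamma}{p}<0,\qquad m:=-\frac\theta\psi=\frac{\gamma-1}{\psi-1}>0.
\]
A \emph{consumption stream} consists of a rate $0\le c\in\cL^1$ and an $\F_\tau$-measurable bequest $c_\tau>0$. The Epstein-Zin utility process $V$ has terminal value $c_\tau^{1-\gamma}/(1-\gamma)$ and generator
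\[
f(c,v)=\frac{\delta c^p}{p}\big((1-\gamma)v\big)^{1-1/\theta}-\delta\theta v.
\]
In \cite{Xing,AH}, it is constructed through $Y_t=e^{-\delta\theta t}(1-\gamma)V_t$, which is required to be a nonnegative class D solution of
\begin{equation}\label{Y}
dY_t=-\delta\theta e^{-\delta t}c_t^p\,Y_t^{1-1/\theta}dt+Z_t\cdot dB_t,\qquad Y_\tau=e^{-\delta\theta\tau}c_\tau^{1-\gamma}.
\end{equation}
This forces $\E[e^{\delta|\theta|\tau}c_\tau^{1-\gamma}]<\infty$, which excludes even constant streams when $\tau$ has a heavy tail. We therefore extend the utility by truncation.

By It\^o's formula, a strictly positive $Y$ solves \eqref{Y} if and only if $\log Y$ solves $\BSDE(h^c,\xi^c)$, where
\[
h^c(t,y,z):=\tfrac12|z|^2+\delta\theta e^{-\delta t}c_t^p\,e^{-y/\theta},\qquad\xi^c:=-\delta\theta\tau+(1-\gamma)\log c_\tau.
\]
The generator $h^c$ satisfies (H1)--(H3), and the constant $n$ is a supersolution of $\BSDE(h^c,\xi^c\wedge n)$. Let $J^{c,n}\le n$ be the minimal solution of this equation. It increases with $n$, so we may define
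\begin{equation}\label{V}
V_0^c:=\lim_{n\to\infty}\frac{\exp(J_0^{c,n})}{1-\gamma}\in[-\infty,0).
\end{equation}
As $\exp(J^{c,n})$ is bounded, the $n$th term is the classical utility of a stream with rate $c$ and a larger bequest. These bequests decrease to $c_\tau$.

\begin{theorem}\label{thm:utility}
Let $c$ be a consumption stream.
\begin{itemize}
\item[(i)] If \eqref{Y} has a strictly positive solution, then it has a smallest one $Y^c$, and $V_0^c=Y_0^c/(1-\gamma)$.
\item[(ii)] Any nonnegative class D solution of \eqref{Y} is strictly positive and equals $Y^c$.
\end{itemize}
In particular, \eqref{V} agrees with the utility of \cite{Xing,AH} on the streams admitted there.
\end{theorem}

The proof is in Appendix~\ref{app:utility}.

\section{The Consumption-Investment Problem}\label{sec:CI}

We first show that the minimal solution of a BSDE solves the problem on any horizon. We then give the condition under which this solution is the bounded one.

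\subsection{The Setup}

There are a riskfree asset with rate $r$ and $k\le d$ risky assets with
\[
dS_t=\mathrm{diag}(S_t)\big((r_t\mathbf 1_k+\lambda_t)\,dt+\sigma_t\,dB_t\big),
\]
where the coefficients are progressively measurable and $\sigma_t\in\R^{k\times d}$ has rank $k$. Let
\[
\mu_t:=\sigma_t^\top(\sigma_t\sigma_t^\top)^{-1}\lambda_t,\qquad\Pi_t:=\sigma_t^\top(\sigma_t\sigma_t^\top)^{-1}\sigma_t
\]
be the market price of risk and the orthogonal projection onto the traded directions. Note that $\Pi\mu=\mu$. We always assume $r\in\cL^1$ and $\sigma,\mu\in\cL^2$. The market of \cite{AH} is a special case with $k=1$ and $d=2$.

\begin{assump}\label{A1}
The process $r+|\mu|^2/(2\gamma)$ is bounded below by a constant on $[0,\tau]$.
\end{assump}

This condition appears in \cite{Xing}. It holds for arbitrary $\mu$ if $r$ is bounded below.

Fix an initial wealth $x>0$. Given progressively measurable portfolio proportions $\pi$ with $u:=\sigma^\top\pi\in\cL^2$ and a consumption rate $0\le c\in\cL^1$, wealth evolves as
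\[
dX_t=X_t\big((r_t+u_t\cdot\mu_t)\,dt+u_t\cdot dB_t\big)-c_t\,dt,\qquad X_0=x.
\]
Let $\A$ be the set of all such $(\pi,c)$ with $X>0$ on $[0,\tau]$, the bequest being $c_\tau:=X_\tau$. Strategies that agree $dt\otimes d\P$-a.e.\ on $[0,\tau]$ are identified. The problem is
\begin{equation}\label{problem}
V_0^*:=\sup_{(\pi,c)\in\A}V_0^c.
\end{equation}
The set $\A$ contains both the admissible and the permissible strategies of \cite{AH}.

\subsection{The Ansatz}

Fix $(\pi,c)\in\A$ and write $\tilde c=c/X$. The ansatz $V=X^{1-\gamma}e^D/(1-\gamma)$ of \cite{Xing,AH} is the change of variables
\begin{equation}\label{change}
J_t=-\delta\theta t+(1-\gamma)\log X_t+D_t,\qquad\zeta_t=Z_t-(\gamma-1)u_t.
\end{equation}
By It\^o's formula, $(J,\zeta)$ solves $\BSDE(h^c,\xi)$ if and only if $(D,Z)$ solves $\BSDE(H^{\pi,c},\xi-\xi^c)$, where
\[
H^{\pi,c}(t,y,z)=\tfrac12|z-(\gamma-1)u_t|^2+\delta\theta\big(\tilde c_t^{\,p}e^{-y/\theta}-1\big)-(\gamma-1)\big(r_t+u_t\cdot\mu_t-\tilde c_t-\tfrac12|u_t|^2\big).
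\]
Define
\[
a_t:=(\gamma-1)\Big(\frac\delta p-r_t-\frac{|\mu_t|^2}{2\gamma}\Big),\qquad b_t:=\frac{\gamma-1}{\gamma}\mu_t,\qquad q_t(z):=\frac{|\Pi_tz|^2}{2\gamma}+\frac{|z-\Pi_tz|^2}{2},
\]
and
\begin{equation}\label{H}
H(t,y,z):=q_t(z)-b_t\cdot z+a_t-m\delta^\psi e^{y/m}.
\end{equation}
Since $\Pi u=u$, completing the square gives
\begin{equation}\label{gap}
H^{\pi,c}(t,y,z)-H(t,y,z)=\frac{\gamma(\gamma-1)}2\Big|u_t-\frac{\mu_t+\Pi_tz}{\gamma}\Big|^2+R(\tilde c_t,y)\ge0.
\end{equation}
Here $R(\tilde c,y):=(\gamma-1)\tilde c+\delta\theta\tilde c^{\,p}e^{-y/\theta}+m\delta^\psi e^{y/m}$ is strictly convex in $\tilde c\ge0$ and has minimum $0$ at $\tilde c=\delta^\psi e^{y/m}$. This leads to $\BSDE(H,0)$, that is,
\begin{equation}\label{D}
dD_t=-H(t,D_t,Z_t)\,dt+Z_t\cdot dB_t,\qquad D_\tau=0,
\end{equation}
which is the equation of \cite{AH} when $k=1$ and $d=2$. Every solution $(D,Z)$ defines a \emph{feedback strategy} in $\A$ by
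\begin{equation}\label{feedback}
\pi_t=\frac1\gamma(\sigma_t\sigma_t^\top)^{-1}(\lambda_t+\sigma_tZ_t),\qquad\frac{c_t}{X_t}=\delta^\psi e^{D_t/m},\qquad t<\tau.
\end{equation}

We call $a_t/m=\delta\psi-(\psi-1)(r_t+|\mu_t|^2/(2\gamma))$ the \emph{myopic consumption rate}. Assumption~\ref{A1} says that it is bounded above. To obtain a bounded solution we use a stronger hypothesis.

\begin{assump}\label{A2}
On $[0,\tau]$, the processes $r$ and $\mu$ are bounded, and $a\ge a_0$ for a constant $a_0>0$.
\end{assump}

\begin{proposition}\label{prop:exist}
Under Assumption~\ref{A1}, equation \eqref{D} has a minimal solution, and it is bounded above. Under Assumption~\ref{A2}, equation \eqref{D} has exactly one bounded solution.
\end{proposition}

The proof is in Appendix~\ref{app:exist}.

\begin{remark}
A bounded solution is asserted in \cite[Proposition 3.1]{AH} without a sign condition on $a$. The proof there gives a uniform upper bound but no uniform lower bound. Theorem~\ref{thm:sharp}(iii) shows that an additional hypothesis is needed.
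\end{remark}

\subsection{Verification}

\begin{theorem}\label{thm:general}
Let $\gamma,\psi>1$ and $\tau\in\T$, and suppose that Assumption~\ref{A1} holds. Let $(D,Z)$ be the minimal solution of \eqref{D}. Then its feedback strategy \eqref{feedback} is the unique maximizer of \eqref{problem}, and
\[
V_0^*=\frac{x^{1-\gamma}}{1-\gamma}e^{D_0}.
\]
Every other solution $D'$ of \eqref{D} has $D'_0>D_0$, and its feedback strategy is not optimal.
\end{theorem}

The proof is in Appendix~\ref{app:general}. Thus the bounded solution is the right one exactly when the minimal solution is bounded below. Under Assumption~\ref{A2}, the process in \eqref{nu-intro} is
\[
\nu_t=|b_t|-\sqrt{2a_t/\gamma}.
\]

\begin{assump}\label{A3}
There is $\eta>0$ such that $\E\big[\exp\big(\frac12\int_0^\tau((\nu_t+\eta)^+)^2dt\big)\big]<\infty$.
\end{assump}

\begin{theorem}\label{thm:main}
Let $\gamma,\psi>1$ and $\tau\in\T$, and suppose that Assumptions~\ref{A2} and~\ref{A3} hold. Then the bounded solution $(D,Z)$ of \eqref{D} is the minimal one. Hence its feedback strategy is the unique maximizer of \eqref{problem}, and $V_0^*=x^{1-\gamma}e^{D_0}/(1-\gamma)$.

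Both assumptions hold, with no condition on the distribution of $\tau$, if $r$ and $\mu$ are bounded on $[0,\tau]$ and
\begin{equation}\label{threshold}
\delta>\Big(1-\frac1\psi\Big)\esssup_{(t,\omega):\,t\le\tau(\omega)}\Big(r_t+\frac{|\mu_t|^2}2\Big).
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:main}. It rests on the following observation. When $D$ is very negative, its drift is at most $(\nu+\eta)^+|Z|$. This drift can be removed by a change of measure whose kernel has size $(\nu+\eta)^+$, however large $Z$ is.

There is also a test of minimality for a given solution, proved in Appendix~\ref{app:test}.

\begin{lemma}\label{lem:test}
Suppose that Assumption~\ref{A1} holds, and let $(D',Z')$ solve \eqref{D}. If $\cE(\int(\nabla q(Z')-b)\cdot dB)$ is a uniformly integrable martingale, then $D'$ is minimal. This is the case if $Y'_t:=e^{-\delta\theta t}(X'_t)^{1-\gamma}e^{D'_t}$ is of class D, where $X'$ is the wealth of the feedback strategy.
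\end{lemma}

\begin{remark}
Suppose that the conclusion of \cite[Theorem 3.1]{AH} holds for a solution $D'$. Its feedback stream then has a class D solution of \eqref{Y} with initial value $Y'_0$. By Theorem~\ref{thm:utility}(ii) and Proposition~\ref{prop:min}(ii), that solution is $Y'$. So $D'$ is minimal, and the strategy of \cite{AH} is uniquely optimal in all of $\A$.
\end{remark}

\section{Examples}\label{sec:examples}

In this section the horizon varies, and we write $V_0^*(\tau)$. Unless stated otherwise, the coefficients are defined on $[0,\infty)$, with $r$, $|\sigma|^2$, and $|\mu|^2$ locally integrable a.s.

\subsection{Constant Coefficients: Sharpness}

\begin{theorem}\label{thm:sharp}
Let $\gamma,\psi>1$, let $r,\lambda,\sigma$ be constant with $\mu\ne0$, and put $W:=\mu\cdot B/|\mu|$.
\begin{itemize}
\item[(i)] If $\delta>p(r+|\mu|^2/2)$, the conclusion of Theorem~\ref{thm:main} holds for every $\tau\in\T$.
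\item[(ii)] If $p(r+|\mu|^2/(2\gamma))<\delta\le p(r+|\mu|^2/2)$, then $\nu\ge0$, and the conclusion holds whenever $\E[e^{s\tau}]<\infty$ for some $s>\nu^2/2$. On the other hand, for every $L>0$ the horizon
\[
\tau_L:=\inf\{t\ge0:W_t+\nu t=L\}\in\T
\]
satisfies $\E[e^{\nu^2\tau_L/2}]<\infty$, and on it the feedback strategy of the bounded solution is not optimal. Moreover,
\begin{equation}\label{gain}
V_0^*(\tau_L)\ge\frac{x^{1-\gamma}}{1-\gamma}e^{-L\sqrt{2\gamma a}}.
\end{equation}
\item[(iii)] If $\delta\le p(r+|\mu|^2/(2\gamma))$, then \eqref{D} has no bounded solution on the horizon $1+|W_1|$, which has exponential moments of all orders.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:sharp}. It shows that the right side of \eqref{gain} is the utility of a strategy for which \eqref{Y} has a class D solution. So the failure in (ii) is not produced by the extension \eqref{V}. Hitting times of lines are also the classical device for testing the constant in Novikov's criterion.

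\begin{remark}\label{rem:numbers}
Take $\gamma=\psi=2$, $\delta=0.05$, $r=0.035$, and $|\mu|=0.5$. Then $m=1$ and $a=\delta^\psi=0.0025$, so the bounded solution is $(D,Z)=(0,0)$ on every horizon. Here $\nu=0.2$ and the critical exponent is $0.02$. The second condition of \cite[Assumption 2]{AH} reads $\E[e^{7.675\tau}]<\infty$.

Some condition on $\tau$ is needed even within the permissible class of \cite{AH}. Let $\tau=\inf\{t:W_t+0.12t=1\}$, take $u=\mu$, and consume nothing before $\tau$. Then $X_t=xe^{0.16t+0.5W_t}$, and $e^{-\delta\theta\tau}X_\tau^{1-\gamma}=e^{-1/2}/x$ is constant. The variable $\sup_t(-0.16t-0.5W_t)$ is exponential with rate $1.28>1$, so $\sup_tX_t^{1-\gamma}$ is integrable. The strategy is therefore permissible. Its utility is $-e^{-1/2}/x$, which exceeds the value $-1/x$ predicted by the bounded solution.
\end{remark}

\begin{remark}
The Heston example of \cite[Section 4.2]{AH} has $\psi=1.5$, $\delta=0.08$, $r=0.05$, and $|\mu|^2\le1.05\cdot0.47^2$ up to the exit time. The right side of \eqref{threshold} is then less than $0.056$. Hence Theorem~\ref{thm:main} applies for every width of the exit region, while the assumptions of \cite{AH} were checked for widths up to $0.02$ or $0.08$.
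\end{remark}

\subsection{General Coefficients: Long Horizons}

The quantity $r+|\mu|^2/2$ is the growth rate of the growth-optimal portfolio, which is given by $u=\mu$. Define its value $G$ and two associated processes by
\[
G_t:=\exp\Big(\int_0^t\big(r_s+\tfrac12|\mu_s|^2\big)ds+\int_0^t\mu_s\cdot dB_s\Big),\qquad\Gamma_t:=e^{-\delta\psi t}G_t^{\psi-1},\qquad A_t:=\delta^\psi\int_0^t\Gamma_s\,ds.
\]
Utilities are negative, and a value tending to $0$ means a certainty equivalent tending to infinity.

\begin{theorem}\label{thm:growth}
Let $\gamma,\psi>1$, and suppose that $r+|\mu|^2/(2\gamma)$ is bounded below on $[0,\infty)$.
\begin{itemize}
\item[(i)] Let $L>1$. If $\tau:=\inf\{t:A_t+\Gamma_t=L\}$ is finite a.s., then $V_0^*(\tau)=x^{1-\gamma}L^{-m}/(1-\gamma)$. The optimal strategy is $u=\mu$, $c=x\delta^\psi G\Gamma/L$, and does not depend on $\gamma$.
\item[(ii)] $\sup_{\tau\in\T}V_0^*(\tau)<0$ if and only if $\P\big(\sup_{t\ge0}(A_t+\Gamma_t)<\infty\big)>0$.
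\item[(iii)] Suppose that $r$ and $\mu$ are bounded and \eqref{threshold} holds, both on $[0,\infty)$. Then $V_0^*(\tau_n)$ converges to the same limit in $(-\infty,0)$ along all sequences $\tau_n\in\T$ that tend to infinity in probability.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:growth}. Part (i) is in the spirit of the optimality of $G$ for reaching a wealth level; see Kardaras and Platen \cite{KP}. The threshold in (iii) cannot be lowered. Indeed, in the setting of Theorem~\ref{thm:sharp}(ii), we have $V_0^*(\tau_L)\to0$ as $L\to\infty$, while the value stays bounded away from $0$ along deterministic horizons by Theorem~\ref{thm:main} and \eqref{bounds} below.

\appendix

\section{Proofs for Section~\ref{sec:EZ}}

We use two known results.
\begin{itemize}
\item[(F1)] (Kobylanski \cite{Kob}, in the form of \cite[Lemma 2]{BH}.) On a fixed horizon $[0,T]$, let a generator be continuous in $(y,z)$, nonincreasing in $y$, and bounded in absolute value by $\alpha_t+C'|z|^2$, where $\int_0^T\alpha_t\,dt$ is bounded. Then every bounded terminal value admits a bounded solution. If $(Y^n,Z^n)$ are solutions with $Z^n\in L^2(dt\otimes d\P)$, and $Y^n$ is uniformly bounded and nondecreasing in $n$, then they converge to a solution, $Y^n$ uniformly in probability and $Z^n$ in $L^2(dt\otimes d\P)$.
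\item[(F2)] (Kazamaki \cite[Theorems 2.3 and 3.1]{Kaz}.) If $M$ is a continuous BMO martingale, then $\cE(M)$ is a uniformly integrable martingale. It is bounded in $L^s$ for some $s>1$, and both $s$ and the bound depend only on an upper bound for the BMO norm.
\end{itemize}
By Tanaka's formula, the minimum of two supersolutions is a supersolution, and the maximum of two subsolutions is a subsolution. Also, (H2) implies
\begin{equation}\label{growth}
|h(t,y,z)|\le|h(t,y,0)|+\beta_t^2+(C+1)|z|^2.
\end{equation}
When no terminal value is named, the terms sub- and supersolution refer only to the dynamics in \eqref{super}. The next lemma is the usual linearization argument.

\begin{lemma}\label{lem:comp}
Let $h$ satisfy (H1) and (H2), and let $\varrho\le\tau$ be a bounded stopping time. Let $(Y,Z)$ be a subsolution and $(Y',Z')$ a supersolution on $[0,\varrho]$. Suppose that, for a constant $N$,
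\[
|Y|,|Y'|\le N\ \text{ on }[0,\varrho],\qquad\int_0^\varrho\big(\beta_t^2+|h(t,Y_t,0)|+|h(t,Y'_t,0)|\big)dt\le N.
\]
Let $\kappa\ge0$ be a constant with $h(t,Y_t,Z_t)-h(t,Y'_t,Z_t)\le-\kappa(Y_t-Y'_t)$ on $\{Y_t>Y'_t\}$; by (H1), $\kappa=0$ is always allowed. Then there is $\Q\sim\P$ under which $e^{-\kappa t}(Y_t-Y'_t)^+$ is a submartingale on $[0,\varrho]$. Moreover, $\Q(\cdot)\le C_1\P(\cdot)^{C_2}$ with $C_1,C_2>0$ depending only on $N$ and $C$. In particular, $Y_\varrho\le Y'_\varrho$ implies $Y\le Y'$ on $[0,\varrho]$.
\end{lemma}

\begin{proof}
Let $l=2C+4$. By It\^o's formula and \eqref{growth},
\[
e^{lY_t}-\int_0^tle^{lY_s}\big(|Z_s|^2-|h(s,Y_s,0)|-\beta_s^2\big)ds
\]
is a local submartingale. After localization, this gives $\E[\int_\varsigma^\varrho|Z_t|^2dt\mid\F_\varsigma]\le e^{2lN}(N+1/l)$ for all stopping times $\varsigma\le\varrho$. Using $e^{-lY'}$, we get the same bound for $Z'$. Set
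\[
w_t:=\frac{h(t,Y'_t,Z_t)-h(t,Y'_t,Z'_t)}{|Z_t-Z'_t|^2}(Z_t-Z'_t)\ind_{\{Z_t\ne Z'_t,\ t\le\varrho\}}.
\]
By (H2), the BMO norm of $\int w\cdot dB$ is bounded in terms of $N$ and $C$. Define $d\Q=\cE(\int w\cdot dB)_\varrho\,d\P$. The bound on $\Q$ follows from (F2) and H\"older's inequality. Under $\Q$, the finite variation part of $Y-Y'$ dominates $\kappa(Y-Y')\,dt$ on $\{Y>Y'\}$. By Tanaka's formula, $e^{-\kappa t}(Y_t-Y'_t)^+$ is a bounded local $\Q$-submartingale, hence a submartingale.
\end{proof}

Given continuous adapted processes $\underline Y\le\overline Y$, define
\begin{equation}\label{local}
\begin{gathered}
\tilde h(t,y,z):=h\big(t,(y\vee\underline Y_t)\wedge\overline Y_t,z\big),\qquad\alpha_t:=\beta_t^2+|h(t,\underline Y_t,0)|+|h(t,\overline Y_t,0)|,\\
\varrho_n:=\tau\wedge\inf\Big\{t\ge0:t+|\underline Y_t|+|\overline Y_t|+\int_0^t\alpha_s\,ds\ge n\Big\},\qquad n>|\underline Y_0|+|\overline Y_0|.
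\end{gathered}
\end{equation}
The generator $\tilde h$ inherits (H1) and (H2). By \eqref{growth}, (F1) applies to $\tilde h\ind_{\{t\le\varrho_n\}}$ on $[0,n]$. Since $\tau<\infty$ and $\alpha\in\cL^1$, almost surely $\varrho_n=\tau$ for all large $n$.

\begin{lemma}\label{lem:limit}
Let $h$ satisfy (H1) and (H2). Suppose that $Y^n$ is a solution on $[0,\varrho_n]$ and that $\underline Y\le Y^n\le Y^{n+1}\le\overline Y$ there. Then $\lim_nY^n$ solves $\BSDE(h,\lim_nY^n_\tau)$.
\end{lemma}

\begin{proof}
Fix $i$. For $n\ge i$, the processes $Y^n$ stopped at $\varrho_i$ are uniformly bounded solutions for the generator $\tilde h\ind_{\{t\le\varrho_i\}}$. Their second components are square integrable by the proof of Lemma~\ref{lem:comp}. By (F1), the limit is a solution on $[0,\varrho_i]$. It lies between $\underline Y$ and $\overline Y$, where $\tilde h=h$. These limits are consistent in $i$, and $\varrho_i=\tau$ eventually.
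\end{proof}

\subsection{Proof of Proposition~\ref{prop:min}}\label{app:min}

\textbf{Step 1: Subsolutions that lie below all supersolutions.} For $j\in\N$, let $\alpha^j_t:=|h(t,j,0)|+\beta_t^2$ and $I^j_t:=\int_0^t\alpha^j_s\,ds$. By (H1) and (H3),
\begin{equation}\label{coercive}
h(t,y,z)\ge\tfrac\eps2|z|^2-\alpha^j_t\quad\text{for }y\le j.
\end{equation}
The martingale $M^j_t:=\E_t[\exp(\eps(\xi\wedge j-I^j_\tau))]$ is bounded, continuous, and strictly positive. So $dM^j=\eps M^j\underline Z^j\cdot dB$ for some $\underline Z^j\in\cL^2$. The process $\underline Y^j:=I^j+\eps^{-1}\log M^j$ satisfies
\[
\underline Y^j\le j,\qquad\underline Y^j_\tau=\xi\wedge j,\qquad d\underline Y^j_t=-\big(\tfrac\eps2|\underline Z^j_t|^2-\alpha^j_t\big)dt+\underline Z^j_t\cdot dB_t.
\]
By \eqref{coercive}, it is a subsolution.

Let $Y'$ be any supersolution. By Tanaka's formula and \eqref{coercive}, $\exp(\eps(Y'\wedge j-I^j))$ is a local supermartingale. It is bounded, and its terminal value is at least $M^j_\tau$. Hence it dominates $M^j$, and $Y'\ge\underline Y^j$. Thus $U^n:=\max_{j\le n}\underline Y^j$ is an increasing sequence of subsolutions, lying below every supersolution, with $U^n_\tau\uparrow\xi$.

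\textbf{Step 2: Parts (i) and (iv).} Use \eqref{local} with $\underline Y=U^1$ and the given $\overline Y$. By (F1), there is a bounded solution $Y^n$ on $[0,\varrho_n]$ with generator $\tilde h$ and terminal value $U^n_{\varrho_n}$. For any supersolution $Y'$, both $U^n$ and $Y'\wedge\overline Y$ lie between $\underline Y$ and $\overline Y$. They are therefore a subsolution and a supersolution for $\tilde h$, and Lemma~\ref{lem:comp} gives
\[
U^n\le Y^n\le Y'\wedge\overline Y\quad\text{on }[0,\varrho_n].
\]
In particular, $Y^n$ is a solution for $h$. Since $Y^{n+1}_{\varrho_n}\ge U^{n+1}_{\varrho_n}\ge Y^n_{\varrho_n}$, the same lemma gives $Y^{n+1}\ge Y^n$ on $[0,\varrho_n]$. By Lemma~\ref{lem:limit}, $Y:=\lim_nY^n$ is a solution, with $Y_\tau=\lim_nU^n_\tau=\xi$ and $Y\le Y'$. This proves (i). For (iv), repeat the argument with $U^n\vee U$ in place of $U^n$ and with $Y'=\overline Y$.

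\textbf{Step 3: Part (ii).} Let $\Delta=Y'-Y\ge0$. By (H1) and (H2), we can write $h(t,Y',Z')-h(t,Y,Z)=v\Delta+w\cdot(Z'-Z)$ with $v\in\cL^1$ and $w\in\cL^2$. Then $\exp(\int v\,dt)\,\cE(\int w\cdot dB)\,\Delta$ is a nonnegative local supermartingale that starts at $0$. Hence it vanishes.

\textbf{Step 4: Part (iii).} By (i), the minimal solutions $Y^n$ of $\BSDE(h,\xi_n)$ satisfy $Y^1\le Y^n\le Y^{n+1}\le Y$. By Lemma~\ref{lem:limit}, their limit solves $\BSDE(h,\xi)$. It lies below $Y$, so it equals $Y$. \qed

\subsection{Proof of Theorem~\ref{thm:utility}}\label{app:utility}

Part (i) is Proposition~\ref{prop:min}(i) and (iii), applied to $h^c$ with $\xi_n=\xi^c\wedge n$.

For (ii), let $Y\ge0$ be a class D solution. The process $Y_t\exp(\delta\theta\int_0^te^{-\delta s}c_s^pY_s^{-1/\theta}ds)$ is a nonnegative local martingale with a strictly positive terminal value. So it never vanishes, and $Y>0$. By (i), $0\le Y-Y^c\le Y$. As $\theta<0$, \eqref{Y} shows that $Y-Y^c$ is a local submartingale. It is nonnegative, of class D, and zero at $\tau$. Hence it is identically zero. \qed

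\section{Proofs for Section~\ref{sec:CI}}

\subsection{Proof of Proposition~\ref{prop:exist}}\label{app:exist}

The quadratic form $q_t$ satisfies $|z|^2/(2\gamma)\le q_t(z)\le|z|^2/2$. Hence $H$ satisfies (H1)--(H3) with $C=1$, $\eps=1/(2\gamma)$, and $\beta=\sqrt\gamma|b|$. Under Assumption~\ref{A1}, $a\le a_1$ for a constant $a_1>0$. The constant
\[
\overline y:=\max\{0,\,m\log(a_1/(m\delta^\psi))\}
\]
satisfies $H(t,\overline y,0)\le0$, so it is a supersolution. The first claim follows from Proposition~\ref{prop:min}(i).

Under Assumption~\ref{A2}, the constant $\underline y:=\min\{0,\,m\log(a_0/(m\delta^\psi))\}$ is a subsolution. Proposition~\ref{prop:min}(iv) gives a solution with
\begin{equation}\label{bounds}
\underline y\le D\le\overline y.
\end{equation}
Let $D$ and $D'$ be two solutions bounded by $N_0$. Apply Lemma~\ref{lem:comp} with $\varrho=\tau\wedge T$ and $\kappa=\delta^\psi e^{-N_0/m}$. Since $D_\varrho=D'_\varrho$ on $\{\tau\le T\}$, we obtain $e^{-\kappa t}(D_t-D'_t)^+\le2N_0e^{-\kappa T}$ for $t\le\tau\wedge T$. Letting $T\to\infty$ gives $D\le D'$, and equality follows by symmetry. \qed

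\subsection{Proof of Theorem~\ref{thm:general}}\label{app:general}

\textbf{Step 1: The upper bound.} Fix $(\pi,c)\in\A$, and let $D^n$ correspond to $J^{c,n}$ under \eqref{change}. Then $D^n$ increases with $n$ and solves $\BSDE(H^{\pi,c},\xi_n)$, where $\xi_n=-(\xi^c-n)^+\uparrow0$. By \eqref{gap}, it is a supersolution of $\BSDE(H,\xi_n)$. So it dominates the minimal solution $\hat D^n$ of that equation. By Proposition~\ref{prop:min}(iii), $\hat D^n\uparrow D$. As $\gamma>1$,
\begin{equation}\label{upper}
V_0^c=\frac{x^{1-\gamma}}{1-\gamma}\lim_{n\to\infty}e^{D^n_0}\le\frac{x^{1-\gamma}}{1-\gamma}e^{D_0}.
\end{equation}

\textbf{Step 2: Attainment.} Let $(\pi,c)$ be the feedback strategy of $(D,Z)$. The gap \eqref{gap} vanishes along $(D,Z)$, so the process $J$ in \eqref{change} solves $\BSDE(h^c,\xi^c)$. Hence $J^{c,n}\le J$ for all $n$, and equality holds in \eqref{upper}.

\textbf{Step 3: Uniqueness.} Let $(\pi,c)\in\A$ be optimal, so that $D^n_0\uparrow D_0$ in Step 1. We claim that $D^j\le D$ for every $j$. Fix $j$ and $t\ge0$, and work on the horizon $\varrho=t\wedge\tau$. On this horizon, $D$ is the minimal solution of $\BSDE(H,D_\varrho)$, because any solution of that equation can be continued by $D$ to a solution of \eqref{D}. For $n\ge j$, put
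\[
\chi_n:=\hat D^n_\varrho\vee\big(D^j_\varrho\wedge(D_\varrho+1)\big)\ \uparrow\ \chi:=D_\varrho\vee\big(D^j_\varrho\wedge(D_\varrho+1)\big).
\]
Since $H$ is decreasing in $y$, the process $D+1$ is a supersolution of $\BSDE(H,\chi)$. Let $Y$ be the minimal solution of this equation. Each $D^n$ with $n\ge j$ is a supersolution of $\BSDE(H,\chi_n)$, so Proposition~\ref{prop:min}(iii) gives $Y_0\le\lim_nD^n_0=D_0$. But $Y$ is also a supersolution of $\BSDE(H,D_\varrho)$. By Proposition~\ref{prop:min}(i) and (ii), $Y=D$ on $[0,\varrho]$. Hence $\chi=D_\varrho$, that is, $D^j_\varrho\le D_\varrho$. The claim follows by continuity of paths.

We now have $\hat D^n\le D^n\le D$, so $D^n\uparrow D$. Lemma~\ref{lem:limit}, applied to $h^c$ and $J^{c,n}$, shows that $D$ solves $\BSDE(H^{\pi,c},0)$. By uniqueness of the semimartingale decomposition of $D$, the gap \eqref{gap} vanishes a.e.\ along $(D,Z)$. This is \eqref{feedback}.

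Finally, let $D'\ne D$ be another solution. Then $D'_0>D_0$ by Proposition~\ref{prop:min}(ii). By continuity, the consumption ratios $\delta^\psi e^{D'/m}$ and $\delta^\psi e^{D/m}$ differ on a set of positive measure. So the feedback strategy of $D'$ is not optimal. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $(D,Z)$ be the minimal solution. By Proposition~\ref{prop:exist} and Theorem~\ref{thm:general}, it suffices to bound $D$ from below. With $a_0\le a\le a_1$, choose $s\in(0,1)$ and then $y_0\le0$ such that
\[
s\sqrt{2a_1/\gamma}\le\eta,\qquad m\delta^\psi e^{y_0/m}\le sa_0.
\]
For $y\le y_0$, the inequality of arithmetic and geometric means gives
\begin{align}
H(t,y,z)&\ge\frac{s}{2\gamma}|z|^2+(1-s)\Big(\frac{|z|^2}{2\gamma}+a_t\Big)-|b_t||z|\notag\\
&\ge\frac{s}{2\gamma}|z|^2-\Big(|b_t|-(1-s)\sqrt{2a_t/\gamma}\Big)|z|\ \ge\ \frac{s}{2\gamma}|z|^2-(\nu_t+\eta)^+|z|.\label{key}
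\end{align}
Put $w_t:=-(\nu_t+\eta)^+|Z_t|^{-1}Z_t\ind_{\{Z_t\ne0,\ t\le\tau\}}$. By Assumption~\ref{A3} and Novikov's criterion, $\cE(\int w\cdot dB)$ is a uniformly integrable martingale. Its terminal value is strictly positive, so it defines $\Q\sim\P$. With the $\Q$-Brownian motion $B^\Q=B-\int w\,dt$,
\[
dD_t=-\big(H(t,D_t,Z_t)+(\nu_t+\eta)^+|Z_t|\big)dt+Z_t\cdot dB^\Q_t.
\]
By Tanaka's formula and \eqref{key}, $\exp(\frac s\gamma(D\wedge y_0))$ is a bounded $\Q$-supermartingale. Since $\tau<\infty$ $\Q$-a.s.\ and $D_\tau=0\ge y_0$, its terminal value is $e^{sy_0/\gamma}$. Therefore $D\ge y_0$.

For the last assertion, note that
\begin{equation}\label{identity}
a_t-\frac\gamma2|b_t|^2=(\gamma-1)\Big(\frac\delta p-r_t-\frac{|\mu_t|^2}2\Big).
\end{equation}
Under \eqref{threshold}, the right side is bounded below by a positive constant, so Assumption~\ref{A2} holds. As $a$ and $b$ are bounded, $-\nu=(2a/\gamma-|b|^2)/(\sqrt{2a/\gamma}+|b|)$ is also bounded below by a positive constant. Hence $(\nu+\eta)^+=0$ for small $\eta$. \qed

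\subsection{Proof of Lemma~\ref{lem:test}}\label{app:test}

Let $\zeta'=\nabla q(Z')-b$, and let $\Q\sim\P$ have density $\cE(\int\zeta'\cdot dB)_\tau$. The minimal solution $(D,Z)$ satisfies $D\le D'$, so
\[
H(t,D_t,Z_t)-H(t,D'_t,Z'_t)\ge\zeta'_t\cdot(Z_t-Z'_t)+\frac1{2\gamma}|Z_t-Z'_t|^2.
\]
Thus $e^{(D-D')/\gamma}$ is a local $\Q$-supermartingale with values in $(0,1]$ and terminal value $1$. It follows that $D=D'$.

For the second claim, the feedback strategy has $u'=(\mu+\Pi Z')/\gamma$, and $Z'-(\gamma-1)u'=\zeta'$. By \eqref{change}, $(\log Y',\zeta')$ solves the utility equation of its stream. As $h^c(t,y,z)\le|z|^2/2$ for every $c$, we get $\cE(\int\zeta'\cdot dB)\le Y'/Y'_0$. So this local martingale is of class D. \qed

\section{Proofs for Section~\ref{sec:examples}}

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

Part (i) and the first assertion of (ii) follow from Theorem~\ref{thm:main} and \eqref{identity}.

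\textbf{The horizon $\tau_L$.} It is finite a.s.\ because $\nu\ge0$. Since $\cE(-\nu W)_{\tau_L}=e^{-\nu L+\nu^2\tau_L/2}$, we have $\E[e^{\nu^2\tau_L/2}]\le e^{\nu L}$. Put
\[
z_0:=\sqrt{2\gamma a},\qquad\overline D_t:=z_0(W_t+\nu t-L),\qquad\overline Z:=z_0\mu/|\mu|.
\]
Then $\overline D_{\tau_L}=0$ and, for every $y$,
\[
H(t,y,\overline Z)\le\frac{z_0^2}{2\gamma}-|b|z_0+a=-\nu z_0.
\]
So $\overline D$ is a supersolution, and the minimal solution satisfies $D\le\overline D$. This gives \eqref{gain}. As $W_1$ is unbounded below on $\{\tau_L>1\}$, the process $D$ is unbounded. By Theorem~\ref{thm:general}, the feedback strategy of the bounded solution is not optimal.

For the comment after the theorem, take $u=(\mu+\overline Z)/\gamma$ and no consumption before $\tau_L$. By \eqref{gap}, $\overline D$ solves $\BSDE(H^{\pi,c},0)$. The corresponding solution of \eqref{Y} is $x^{1-\gamma}e^{-z_0L}\cE(-\nu W)$, which is of class D on $[0,\tau_L]$ by Novikov's criterion.

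\textbf{Part (iii).} Here $a\le0$. Suppose that $D$ solves \eqref{D} on $\tau=1+|W_1|$ with $|D|\le N$, and fix $T\ge1$. By the proof of Lemma~\ref{lem:comp}, $\int Z\cdot dB$ is a BMO martingale on $[0,\tau\wedge T]$. By (F2), the kernel $\frac12\nabla q(Z)-b$ defines $\Q\sim\P$ on this interval. Under $\Q$, the drift of $D$ is
\[
m\delta^\psi e^{D/m}-a\ge\kappa_0:=m\delta^\psi e^{-N/m}.
\]
So $D_t-\kappa_0t$ is a bounded $\Q$-submartingale on $[0,\tau\wedge T]$. As $\tau$ is $\F_1$-measurable, conditioning on $\F_1$ gives $\tau\wedge T\le1+2N/\kappa_0$ a.s. This is false for large $T$. \qed

\subsection{Proof of Theorem~\ref{thm:growth}}\label{app:growth}

By \eqref{identity}, $m\,d\log\Gamma=(\frac\gamma2|b|^2-a)\,dt+\gamma b\cdot dB$. Also, $q(z)-b\cdot z=q(z-\gamma b)-\frac\gamma2|b|^2$. Hence the substitution $\Lambda=D-m\log\Gamma$, $\zeta=Z-\gamma b$ turns \eqref{D} into
\begin{equation}\label{Lambda}
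d\Lambda_t=-q_t(\zeta_t)\,dt+me^{\Lambda_t/m}dA_t+\zeta_t\cdot dB_t,\qquad\Lambda_\tau=-m\log\Gamma_\tau.
\end{equation}

\textbf{Part (i).} On $[0,\tau]$ we have $L-A\ge\Gamma>0$, with equality at $\tau$. So $\Lambda=-m\log(L-A)$ and $\zeta=0$ solve \eqref{Lambda}. For this solution $Z=\gamma b$ and $\nabla q(Z)-b=0$, so it is minimal by Lemma~\ref{lem:test}. We have $D_0=-m\log L$, and \eqref{feedback} gives $u=\mu$ and $c/X=\delta^\psi\Gamma/(L-A)$. Therefore $X=xG(L-A)/L$, and the claim follows from Theorem~\ref{thm:general}.

\textbf{Part (ii).} If $\sup_t(A_t+\Gamma_t)=\infty$ a.s., then (i) applies for every $L>1$, and $\sup_\tau V_0^*(\tau)=0$.

For the converse, fix $\tau\in\T$ and let $D$ be the minimal solution. Put $l=m/\gamma$ and $\Psi=e^{\Lambda/\gamma}$. Since $q(\zeta)\ge|\zeta|^2/(2\gamma)$, the process $\Psi-\int l\Psi^{1+1/l}dA$ is a local supermartingale. For $v\ge0$ and $y>0$, the function $\Phi(v,y):=(v+y^{-1/l})^{-l}$ satisfies
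\[
\Phi_y=(1+vy^{1/l})^{-l-1}>0,\qquad\Phi_{yy}\le0,\qquad\Phi_v+ly^{1+1/l}\Phi_y=0.
\]
By It\^o's formula, $\Phi(A,\Psi)$ is a nonnegative local supermartingale. Fatou's lemma gives
\[
e^{D_0/\gamma}\ge\E\big[(A_\tau+\Gamma_\tau)^{-l}\big]\ge\E\Big[\Big(\sup_{t\ge0}(A_t+\Gamma_t)\Big)^{-l}\Big].
\]
The right side does not depend on $\tau$. It is positive if the supremum is finite with positive probability.

\textbf{Part (iii).} By Theorem~\ref{thm:main}, the minimal solution $D^\tau$ on any horizon $\tau$ satisfies \eqref{bounds}. So $|D^\tau|\le N_0$ for a constant $N_0$ independent of $\tau$. Apply Lemma~\ref{lem:comp}, in both directions, to $D^\tau$ and $D^{\tau'}$ with $\varrho=\tau\wedge\tau'\wedge T$ and $\kappa=\delta^\psi e^{-N_0/m}$. This gives
\[
|D^\tau_0-D^{\tau'}_0|\le2N_0\big(e^{-\kappa T}+C_1\P(\tau\wedge\tau'<T)^{C_2}\big),
\]
where $C_1$ and $C_2$ depend on $T$ but not on the horizons. Hence $D_0^{\tau_n}$ is a Cauchy sequence whenever $\tau_n\to\infty$ in probability. Interlacing two such sequences shows that their limits agree. \qed

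\end{document}
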